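# Error Feedback for Truncated Quantization of Heavy-tailed Gradients: Convergence at Any Threshold and a Majority Law for Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated quantization discards the part of each gradient that exceeds a threshold, and this leaves an error floor in distributed stochastic gradient descent (SGD). We ask what happens if each client stores the discarded part and sends it later through the same fixed quantizer. We first show that the floor disappears. For smooth nonconvex objectives and finite-variance noise, any fixed threshold and one bit per coordinate give the $O(1/\sqrt{NT})$ leading term of uncompressed SGD with $N$ clients and $T$ rounds. No bound on the gradient is needed, and convergence requires only a first moment. We then determine how much of the heavy tail reaches the model. For strongly convex objectives, odd $N$, and noise whose density decays like $|g|^{-\gamma}$, the optimization error has tail exponent exactly $(N+1)(\gamma-2)$. Without compression, the exponent is at most $\gamma-1$ for every $N$. In particular, the mean squared error stays bounded if and only if $(N+1)(\gamma-2)>2$, even when the noise has infinite variance.

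## I. Introduction

A quantizer with a fixed range cannot represent the outliers of a heavy-tailed gradient. Yan, Li, Xiao, Hou and Song [1] therefore truncate each coordinate to $[-\alpha,\alpha]$ before stochastic rounding, and tune $\alpha$ to a power-law model of the tail. The convergence bound for their algorithm, TQSGD, contains a term that does not decrease with the number of rounds. Such a floor is unavoidable for plain clipping at a fixed threshold [2].

A natural remedy is error feedback, in which each client adds what it has not yet sent to its next gradient. This idea goes back to Seide et al. [3], and Strom [4] used it with messages of fixed magnitude. With heavy tails, however, it appears to defeat the purpose of truncation, since every outlier is eventually transmitted in full. We ask whether it removes the floor, and whether it brings the heavy tail back.

The standard theory of error feedback [5]–[7] treats compressors that retain a fixed fraction of every input. A quantizer with bounded range is not of this kind. The closest analysis is U-Clip [8], which uses the same buffer on one machine, with light-tailed noise and a threshold above the mean gradient. DiceSGD [9] uses a related buffer under boundedness assumptions. Clip21 [10] and its stochastic version [11] clip gradient differences and send real vectors. They allow any threshold and also heterogeneous clients, which we do not treat, but assume exact or sub-Gaussian gradients. For uncompressed SGD, large errors are governed by a single large noise value [12]. We know of no corresponding tail law for error feedback with a bounded quantizer.

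Our contributions are as follows.

(1) We prove a convergence bound for every threshold, every codebook, and every integrable noise law, with unbounded gradients allowed. Under finite variance it gives linear speedup in $N$.

(2) We prove that the error has tail exponent at least $2\lceil N/2\rceil(\gamma-2)$ on strongly convex objectives.

(3) We prove a matching lower bound for odd $N$, for every such objective and every codebook.

The proofs draw on the virtual iterate of [5], [6] and on the energy functions of Hamiltonian descent [13], [14]. The need for several simultaneous outliers parallels results on multi-server queues [15], [16]. Unlike in signSGD with majority vote [17], the server here only averages.

## II. Problem Formulation

We consider $N$ clients that minimize $F:\mathbb R^d\to\mathbb R$ through a server. In round $t$, client $i$ computes
$$g_t^{(i)}=\nabla F(\theta_t)+\xi_t^{(i)}.$$
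We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before round $t$. The initial point $\theta_0$ and the threshold $\alpha>0$ are fixed and arbitrary.

**Assumption 1 (Smoothness).** The gradient of $F$ is $\nu$-Lipschitz, and $F^*=\inf F$ is finite. Put $\Delta=F(\theta_0)-F^*$.

**Assumption 2 (Integrable Noise).** Given the past, the vectors $\xi_t^{(1)},\dots,\xi_t^{(N)}$ are independent and have mean zero. There is a random variable $Z\ge\alpha$ with $\mathbb EZ<\infty$ such that
$$\mathbb P_t(|\xi^{(i)}_{t,j}|>u)\le\mathbb P(Z>u)\quad\text{for all }t,i,j,u.$$

The condition $Z\ge\alpha$ is a normalization, since $Z$ can be replaced by $\max(Z,\alpha)$. Some results also use the following condition.

**Assumption 3 (Power-law Tail).** $\mathbb P(Z>u)=O(u^{1-\gamma})$ for some $\gamma>2$.

As in [1], $\gamma$ is the exponent of the density. That paper considers $3<\gamma\le5$. The range $2<\gamma\le3$ allows infinite variance.

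## III. Truncated Quantizer with Error Feedback

### A. Two-Stage Quantizer with a Residual

Let $\mathcal T_\alpha$ truncate each coordinate to $[-\alpha,\alpha]$. Let $\mathcal Q$ be stochastic rounding to any codebook with endpoints $\pm\alpha$.

**Algorithm 1 (EF-TQSGD).** Set $e_0^{(i)}=0$. In each round $t$:

1. Client $i$ sends $q_t^{(i)}=\mathcal Q[\mathcal T_\alpha(e_t^{(i)}+g_t^{(i)})]$.
2. Client $i$ stores $e_{t+1}^{(i)}=e_t^{(i)}+g_t^{(i)}-q_t^{(i)}$.
3. The server sets $\theta_{t+1}=\theta_t-\frac\eta N\sum_iq_t^{(i)}$.

We use only one property of the quantizer. Its output $q$ on a scalar input $p$ satisfies
$$|q|\le\alpha,\qquad q=\alpha\operatorname{sgn}(p)\ \text{ if }|p|\ge\alpha.\tag{1}$$
Our results therefore also cover the one-bit message $\alpha\operatorname{sgn}(p)$, the ternary message of [4], and truncation without rounding.

Dividing $F$ and the gradients by $\alpha$, and multiplying $\eta$ by $\alpha$, reduces the problem to $\alpha=1$. We use this normalization in the lemmas and in all proofs.

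Call a client–coordinate pair $(i,j)$ a *queue*. For one queue in one round, let $e$ be the residual, $\xi$ the noise, and $G$ the coordinate of $\nabla F(\theta_t)$. Put
$$x=e+\xi,\qquad p=x+G,\qquad y=p-q,$$
so that $y$ is the next residual. For $R\ge1$ and $|\lambda|<1$, define
$$w(z)=\min\{(|z|-4)_+/R,\,1\},\qquad m=w^2,\qquad \varphi(z)=\min\{z^2,|z|\},$$
$$\psi(z)=\int_0^z(1-m(u))\,du,\qquad k_\lambda(z)=\int_0^z(\operatorname{sgn}u+\lambda)\,m(u)\,du.$$
Then $k_\lambda\ge0$ and $|\psi|\le4+Rw\le5R$. Let $\tilde m$ be the average of $m$ over the segment from $x$ to $y$, with $\tilde m=m(x)$ if $x=y$.

**Lemma 1 (Dissipation).** Put $h=\mathcal T_3(G+\lambda)$. For all $x$ and $G$, and every $q$ satisfying (1),
$$-(G+\lambda)(q+\lambda)-h[\psi(y)-\psi(x)]+k_\lambda(y)-k_\lambda(x)\le-(1-\tilde m)\varphi(G+\lambda)-(1-|\lambda|)^2\tilde m.\tag{2}$$

The inequality holds however far $|G|$ exceeds the threshold. In that case the residual can grow, but its growth is paid for by a decrease of the objective. The next lemma controls the noise.

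**Lemma 2 (Effect of the Noise).** Put $\varepsilon=\mathbb EZ\cdot\mathbb E[Z\min\{1,Z^2/R^2\}]$. There is an absolute constant $C$ such that, for $f\in\{\psi,k_\lambda\}$,
$$|\mathbb E_tf(x)-f(e)|\le C\big(\sqrt{\varepsilon\,m(e)}+\varepsilon\big),\qquad m(e)\le C(\mathbb E_t\tilde m+\varepsilon).\tag{3}$$
Moreover, $\tilde m\ge m(y/2)/3$ and $\varepsilon\ge R^{-2}$.

The proofs are in Appendices A and B.

### B. Performance Analysis

**Theorem 1.** There are absolute constants $\kappa,C>0$ with the following property. Under Assumptions 1 and 2, let $\eta\le\kappa/(\nu\sqrt d)$ and $R=\kappa\alpha/(\eta\nu\sqrt d)$. Let $\sigma_R^2$ be a uniform bound on $\sum_j\mathbb E_t\min\{|\xi_{t,j}^{(i)}|^2,R^2\}$. Then Algorithm 1 satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathcal T_\alpha(\nabla F(\theta_t))\|^2\le\frac{2\Delta}{\eta T}+\frac{C\eta\nu\sigma_R^2}{N}+\underbrace{Cd\,\mathbb EZ\cdot\mathbb E\Big[Z\min\Big\{1,\frac{Z^2}{R^2}\Big\}\Big]}_{\mathcal E_{EF}}.\tag{4}$$

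The proof is in Appendix C. Since $\|\mathcal T_\alpha(v)\|\ge\min\{\|v\|,\alpha\}$, the left side controls the probability that the gradient at a random iterate exceeds any tolerance below $\alpha$. Section IV shows that $\mathcal T_\alpha$ cannot be removed from (4) in this generality.

By dominated convergence, the last two terms vanish as $\eta\to0$. Hence no choice of threshold or codebook leaves an error floor.

Suppose that $\mathbb EZ^2<\infty$ and $\mathbb E_t\|\xi_t^{(i)}\|^2\le\sigma^2$. Then $\mathcal E_{EF}=o(\eta)$. With $\eta=\sqrt{N\Delta/(\nu\sigma^2T)}$ and the other parameters fixed, the bound becomes
$$O\Big(\sqrt{\nu\Delta\sigma^2/(NT)}\Big)+o(T^{-1/2}).$$
Up to an absolute constant, the leading term is that of uncompressed distributed SGD. It does not involve $\alpha$ or the number of bits.

Under Assumption 3,
$$\mathcal E_{EF}=\begin{cases}O(\eta^{\gamma-2}),&2<\gamma<4,\\ O(\eta^2\log(1/\eta)),&\gamma=4,\\ O(\eta^2),&\gamma>4.\end{cases}$$
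For $\gamma<3$, the choice $\eta=T^{-1/(\gamma-1)}$ gives the rate $T^{-(\gamma-2)/(\gamma-1)}$. In this range, unquantized clipping with a growing threshold is faster [18].

## IV. Tail Exponent of the Optimization Error

We now fix the learning rate and study large errors. In this section $F$ is also $\mu$-strongly convex. Thus $\|\nabla F(\theta)\|$, $\sqrt{F(\theta)-F^*}$ and the distance to the minimizer are comparable. Constants may depend on the problem and on $\eta$, but not on time or on the tail level $u$.

### A. Upper Bound

**Theorem 2.** Under Assumptions 1–3, there is $\eta_0>0$, depending only on $\alpha,\nu,d,N$ and the law of $Z$, such that for each $\eta\le\eta_0$,
$$\sup_t\ \mathbb P(\|\nabla F(\theta_t)\|>u)\le C\,u^{-2\lceil N/2\rceil(\gamma-2)}\qquad(u>0).\tag{5}$$

The proof is in Appendix D. Informally, an outlier of size $J$ keeps its client at full output for order $J$ rounds. A client therefore carries such a residual with probability of order $J^{2-\gamma}$. While only a minority are in this state, the other clients run the same algorithm on a linearly tilted objective and remain stable. The size of the minority's residuals does not matter.

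### B. Matching Lower Bound

**Theorem 3.** In the setting of Theorem 2, let $N$ be odd. Suppose that the noise vectors have a common law and are independent of the past. Suppose also that their first coordinate exceeds $u$ with probability at least $c'u^{1-\gamma}$ for large $u$, where $c'>0$. Then, for some $c>0$ and all large $u$,
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb P(\|\nabla F(\theta_t)\|>u)\ge c\,u^{-(N+1)(\gamma-2)}.\tag{6}$$

The proof is in Appendix E. It shows that outliers of size $J$ at a majority of clients produce errors of at least order $\sqrt J$ in order $J$ rounds. Integrating (5), and applying Fatou's lemma to (6), gives an exact moment condition.

**Corollary 1.** In the setting of Theorem 3, let $r>0$. If $r<(N+1)(\gamma-2)$, then $\sup_t\mathbb E\|\nabla F(\theta_t)\|^r<\infty$. Otherwise $\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^r\to\infty$.

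Each step of uncompressed distributed SGD contains the independent term $\eta\xi_t^{(1)}/N$. Its error therefore has infinite moments of all orders $r\ge\gamma-1$, whatever $N$ is. Algorithm 1 has strictly more finite moments whenever $N(\gamma-2)>1$, which covers the whole range studied in [1].

For example, $\gamma=4$ and $N=7$ give the exponent $16$, against at most $3$ without compression. For $\gamma=5/2$, the mean squared error is unbounded with one or three clients and bounded with five or more.

## V. Conclusion

Keeping the truncated part of the gradient removes the error floor at every threshold and bit width. The stored outliers cause large errors only when at least half of the clients hold one at the same time. For odd $N$, this yields the exact tail exponent $(N+1)(\gamma-2)$. For even $N$ the clients can tie, and we prove only the upper bound (5). All results assume that each client's gradient is unbiased for the common objective.

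## Appendix

Throughout, $\alpha=1$ and $G_t=\nabla F(\theta_t)$. By (1), $\|G_{t+1}-G_t\|\le\eta\nu\sqrt d$.

### A. Proof of Lemma 1

Put $G'=G+\lambda$, $q'=q+\lambda$ and $a=\operatorname{sgn}z+\lambda$. Since $y-x=G'-q'$, the left side of (2) is the average, over $z$ in the segment, of
$$-(1-m(z))\big[h^2+(G'-h)(h+q')\big]-m(z)\big[a^2+(G'+a)(q'-a)\big].$$

The first bracket equals $G'^2$ if $|G'|\le3$. Otherwise it is at least $9+(|G'|-3)$, because $|q'|\le2$. In both cases it is at least $\varphi(G')$.

The second bracket matters only when $|z|>4$. By symmetry, take $z>4$. If $q=1$, the bracket equals $a^2$. If $q<1$, then $p<1$ and $y<2$, so $x\ge z>4$ and $G<-3$. Both $G'+a=G+1+2\lambda$ and $q'-a=q-1$ are then negative. In either case the bracket is at least $a^2\ge(1-|\lambda|)^2$. ∎

### B. Proof of Lemma 2

Put $\omega(u)=\min\{1,|u|/R\}$. The function $s(z)=w(z)\operatorname{sgn}z$ satisfies $|s(e+u)-s(e)|\le2\omega(u)$. Since $f'$ is either $1-s^2$ or $s|s|+\lambda s^2$,
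$$|f'(e+u)-f'(e)|\le C\big(w(e)\omega(u)+\omega(u)^2\big).$$
As $\mathbb E_t\xi=0$, it follows that
$$|\mathbb E_tf(x)-f(e)|\le C\big(w(e)\,\mathbb E[Z\omega(Z)]+\mathbb E[Z\omega(Z)^2]\big).$$
Cauchy–Schwarz gives $\mathbb E[Z\omega(Z)]\le\sqrt\varepsilon$, and $\mathbb EZ\ge1$ gives $\mathbb E[Z\omega(Z)^2]\le\varepsilon$. This proves the first inequality.

At least one third of any segment with endpoint $y$ lies in $\{|z|\ge|y|/2\}$. Hence $\tilde m\ge m(y/2)/3$, and likewise $\tilde m\ge m(x/2)/3$. From $w(x)\le2w(x/2)+4/R$ we get $m(x)\le24\tilde m+32/R^2$.

Finally, $w(e)\le\mathbb E_tw(x)+\mathbb EZ/R$. Since $Z,R\ge1$, we also have $\varepsilon\ge(\mathbb EZ)^2/R^2\ge R^{-2}$. Squaring proves the second inequality in (3). ∎

### C. Proof of Theorem 1

Here $C$ denotes absolute constants, and $\kappa=\eta\nu\sqrt d\,R\le1/5$. Bars denote averages over clients, and scalar functions act coordinatewise. Define
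$$\bar\psi_t=\frac1N\sum_i\psi(e_t^{(i)}),\qquad\bar k_t=\frac1N\sum_{i,j}k_0(e^{(i)}_{t,j}),\qquad h_t=\mathcal T_3(G_t),$$
$$\tilde\theta_t=\theta_t-\eta\bar\psi_t,\qquad V_t=F(\tilde\theta_t)+\eta\langle G_t-h_t,\bar\psi_t\rangle+\eta\bar k_t.$$

*Lower bound on $V_t$.* The vector $\tilde G=\nabla F(\tilde\theta_t)$ satisfies $\|\tilde G-G_t\|\le\eta\nu\|\bar\psi_t\|\le5\kappa\le1$. Thus $|G_{t,j}-h_{t,j}|\le(|\tilde G_j|-2)_+\le\tilde G_j^2/8$. Since $\|\tilde G\|^2\le2\nu(F(\tilde\theta_t)-F^*)$, the middle term of $V_t$ is at least $-\frac54\kappa(F(\tilde\theta_t)-F^*)$. Hence $V_t\ge F^*$. Also $V_0=F(\theta_0)$.

*One step.* Put $v=\bar q_t+\bar\psi_{t+1}-\bar\psi_t$, so that $\tilde\theta_{t+1}=\tilde\theta_t-\eta v$. Smoothness gives
$$\eta^{-1}\mathbb E_t[V_{t+1}-V_t]\le I_0+I_1+I_2+I_3,$$
where
$$I_0=\mathbb E_t\big[-\langle G_t,\bar q_t\rangle-\langle h_t,\bar\psi_{t+1}-\bar\psi_t\rangle+\bar k_{t+1}-\bar k_t\big],$$
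$$I_1=\eta\nu\|\bar\psi_t\|\,\|\mathbb E_tv\|,\qquad I_2=\tfrac12\eta\nu\,\mathbb E_t\|v\|^2,$$
$$I_3=\mathbb E_t\langle(G_{t+1}-h_{t+1})-(G_t-h_t),\bar\psi_{t+1}\rangle.$$

Define
$$\Gamma_{ij}=(1-\tilde m_{ij})\varphi(G_{t,j})+\tilde m_{ij},\qquad\Gamma=\frac1N\sum_{i,j}\Gamma_{ij},\qquad A=\mathbb E_t\Gamma.$$
Then $\Gamma_{ij}\ge\tilde m_{ij}$ and $\Gamma\ge\|\mathcal T_1(G_t)\|^2$. Put
$$\rho=\frac1N\sum_{i,j}\max_{f\in\{\psi,k_0\}}|\mathbb E_tf(x_{ij})-f(e_{ij})|.$$
Lemma 2 and the arithmetic–geometric mean inequality give
$$\rho\le A/16+Cd\varepsilon,\qquad\|\bar\psi_t\|^2\le CR^2(A+d\varepsilon).\tag{7}$$
Split each update into $e\to x$ and $x\to y$. Lemma 1 with $\lambda=0$ then gives $I_0\le-A+4\rho$.

*The terms $I_1$ and $I_2$.* Write $v=\bar\zeta+\bar D$, where
$$\zeta_{ij}=\psi(x_{ij})-\psi(e_{ij}),\qquad D_{ij}=q_{ij}+\psi(y_{ij})-\psi(x_{ij})=(1-\tilde m_{ij})G_{t,j}+\tilde m_{ij}q_{ij}.$$
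If $|G_{t,j}|\le1$, then $D_{ij}^2\le\Gamma_{ij}$ by convexity. Otherwise $|D_{ij}|\le\Gamma_{ij}$. In all cases $|D_{ij}|\le11R$. Therefore
$$\|\bar D\|\le\sqrt\Gamma+\Gamma,\qquad\|\bar D\|^2\le11R\,\Gamma.$$
Also $|\zeta_{ij}|\le\min\{|\xi_{ij}|,10R\}$ and $\|\mathbb E_t\bar\zeta\|_1\le\rho$. Independence across clients gives
$$\mathbb E_t\|\bar\zeta\|^2\le100\,\sigma_R^2/N+10R\rho.$$
Using $\eta\nu\|\bar\psi_t\|\le5\kappa$ and (7), we obtain
$$I_1\le5\kappa(\rho+A)+C\kappa\sqrt{(A+d\varepsilon)A},\qquad I_2\le100\,\eta\nu\sigma_R^2/N+C\kappa(\rho+A).$$

*The term $I_3$.* Each coordinate of $G-h$ changes by at most $\kappa/R\le1$. It does not change unless $|G_{t,j}|>2$, and there are at most $\Gamma$ such coordinates. Hence $I_3\le5\kappa A$.

For a sufficiently small absolute $\kappa$, these bounds sum to
$$\eta^{-1}\mathbb E_t[V_{t+1}-V_t]\le-A/2+C\eta\nu\sigma_R^2/N+Cd\varepsilon.$$
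Summing over $t$ and undoing the normalization proves (4). ∎

### D. Proof of Theorem 2

Translate so that the minimizer is $0$ and $F^*=0$. For a set $B$ of queues, put
$$U_B(t)=F(\theta_t)+\sum_{(i,j)\notin B}|e_{t,j}^{(i)}|.$$
Let $U_b(t)$ be the minimum of $U_B(t)$ over the sets $B$ consisting of all queues of $b$ clients. We prove that, for every integer $0\le b<N/2$,
$$\sup_t\mathbb P(U_b(t)>u)\le Cu^{-(b+1)(\gamma-2)}.\tag{8}$$
Since $\|G_t\|^2\le2\nu U_b(t)$, the case $b=\lceil N/2\rceil-1$ gives (5).

**Step 1: A minority only tilts the objective.** A *configuration* is a set $B$ of *frozen* queues belonging to fewer than $N/2$ clients, together with a sign $s_{ij}$ for each of them. The other queues are *free*. Define
$$\lambda_j=\frac{\sum_{i:(i,j)\in B}s_{ij}}{\#\{i:(i,j)\notin B\}},\qquad\text{so that }|\lambda_j|\le1-1/N.$$
Put $h_t=\mathcal T_3(G_t+\lambda)$ and
$$V_t=F(\theta_t)+\langle\lambda,\theta_t\rangle+\frac\eta N\sum_{\text{free}}\big[k_{\lambda_j}(e_{t,j}^{(i)})-h_{t,j}\psi(e_{t,j}^{(i)})\big].$$
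Strong convexity and the bounds $(|z|-5R)/N\le k_{\lambda_j}(z)\le2|z|$ give
$$cU_B-C\le V\le CU_B+C.\tag{9}$$

Consider a round in which every frozen queue sends its sign. Then
$$\theta_{t+1,j}-\theta_{t,j}=-\frac\eta N\sum_{i:(i,j)\notin B}(q_{ij}+\lambda_j).$$
Write the right side of (2) as $-\Gamma_{ij}$. Let $n_{ij}$ be the increment of $k_{\lambda_j}-h_{t,j}\psi$ from $e_{ij}$ to $x_{ij}$. Smoothness and Lemma 1 give
$$V_{t+1}-V_t\le\frac\eta N\sum_{\text{free}}(n_{ij}-\Gamma_{ij})+\eta^2\nu\big(d/2+5Rd^{3/2}\big).$$

Since $\varepsilon\to0$ as $R\to\infty$, Lemma 2 lets us fix $R$ so that $\sum|\mathbb E_tn_{ij}|\le1/(9N^2)$. Then fix $\eta_0\le1/(\nu\sqrt d)$ so that the last term is at most $c_0=\eta/(9N^3)$ for all $\eta\le\eta_0$.

Suppose that $V_{t+1}$ exceeds a sufficiently large constant $C_0$. By (9) and strong convexity, either some free queue has $|y|\ge10R$, or some $|G_{t,j}|\ge2$. In the first case that queue has $\tilde m\ge1/3$. In the second, $\varphi(G_{t,j}+\lambda_j)\ge1$. Either way $\sum_{\text{free}}\Gamma_{ij}\ge1/(3N^2)$. Hence
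$$V_{t+1}\le\max\{C_0,\ V_t-c_0+M_t\},\qquad M_t=\frac\eta N\sum_{\text{free}}(n_{ij}-\mathbb E_tn_{ij}).\tag{10}$$
For each configuration, $M_t$ is defined in every round and is a martingale difference. It satisfies $|M_t|\le C(1+Y_t)$, where $Y_t=\max_i\|\xi_t^{(i)}\|_\infty$.

**Step 2: Outliers and ordinary noise.** Take a window of at most $W$ rounds and constants $0<\delta\le\beta$. An *outlier* is a client–round pair with $\|\xi_t^{(i)}\|_\infty>\delta W$. By conditional independence and a union bound, the probability of at least $n$ outliers, given the past before the window, is
$$O(W^{-n(\gamma-2)}).\tag{11}$$

Let $\mathcal G$ be the event that $|\sum M_t|\le\beta W$ for every configuration and every outlier-free interval in the window. We claim that, for any $\beta$, a sufficiently small $\delta$ gives
$$\mathbb P(\mathcal G^c)=O(W^{-N(\gamma-2)}).\tag{12}$$

We use Freedman's inequality [19]. If a martingale starts at zero, has increments bounded by $D$, and has conditional variances summing to at most $v$, then its absolute value reaches $A$ with probability at most $2(3v/(AD))^{A/D}$.

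Apply this to the centered versions of $M_t\mathbf 1\{Y_t\le\delta W\}$. The centering terms are $O(W^{2-\gamma})$ each, so their total is $o(W)$. For a fixed $1<r<\min\{2,\gamma-1\}$, we may take $D=C\delta W$, $v=O(W^{3-r})$ and $A=\beta W/4$, with $C$ independent of $\delta$. The resulting probability is $O(W^{-(r-1)\beta/(4C\delta)})$. There are finitely many configurations, so (12) follows.

**Step 3: One window.** We claim that there are constants $a,C_1>0$, independent of $\beta$ and $\delta$, with the following property. Let $\beta\le a$, let $b'\le b<N/2$, and let $W$ be large. Suppose that a window of length $W$ starts with $U_{b'}\le aW$ and contains at most $b-b'$ outliers. Then, on $\mathcal G$, it ends with
$$U_b\le C_1\beta W.\tag{13}$$

Initially freeze all queues of the $b'$ minimizing clients, with the signs of their residuals. A zero residual may take either sign. Call a round *exceptional* if it contains an outlier, or if a frozen queue fails to send its sign. After such a round:

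- Freeze all queues of each client that had an outlier, with the signs of the new residuals.
- Release every other frozen queue that failed to send its sign.

At most $b$ clients ever have frozen queues, and there are at most $b(d+1)$ exceptional rounds.

By (1), a frozen queue always satisfies $s_{ij}e_{ij}\ge-2$. When it is released, $s_{ij}p_{ij}<1$. Its new residual therefore has absolute value at most $3+\delta W+\|G_t\|$. A queue that stays free changes by at most $1+\delta W+\|G_t\|$, and $F$ changes by at most $C(1+\|G_t\|)$. Since $\|G_t\|^2\le2\nu U_B$, an exceptional round takes $U_B$ to at most $C(U_B+\beta W)$.

On a stretch without exceptional rounds that starts at $t_0$, inequality (10) and $\mathcal G$ give
$$V_t\le\max\{C_0,\ V_{t_0}-c_0(t-t_0)\}+\beta W.$$
By (9), the stretch also takes $U_B$ to at most $C(U_B+\beta W)$. If its length exceeds $C(U_B(t_0)+1)$, it ends with $U_B\le C\beta W$.

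Consequently $U_B\le CaW$ throughout the window. Some stretch has length at least $W/(2N(d+1))$. For small $a$, that stretch ends with $U_B\le C\beta W$. Only boundedly many stretches and exceptional rounds follow it, which proves (13).

The bound (13) also holds for a shorter window that starts at time $0$ and has at most $b$ outliers. In that case $U_0(0)=F(\theta_0)\le\beta W$, so no long stretch is needed.

**Step 4: Induction.** Choose $\beta\le a$ with $C_1\beta\le a/2$, and then choose $\delta$ as in Step 2. Put $u=aW/2$ and $U_{-1}=\infty$.

Suppose that $t\ge W$, that $U_b(t)>u$, and that $\mathcal G$ holds. Either $U_b(t-W)>2u$, or there is a least $b'\le b$ with $U_{b'}(t-W)\le2u$. In the second case $U_{b'-1}(t-W)>2u$, and Step 3 forces at least $b-b'+1$ outliers.

Assume (8) for all smaller indices. Then (11) and (12) give
$$\mathbb P(U_b(t)>u)\le Cu^{-(b+1)(\gamma-2)}+\mathbb P(U_b(t-W)>2u).$$
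For $t<W$, the same bound holds without the last term. Iterate with $W,2W,4W,\dots$ until time $0$ is reached. The resulting geometric series proves (8). ∎

### E. Proof of Theorem 3

Keep the normalization of Appendix D, and put $K=(N+1)/2$. Let $z_{t,j}$ be the median of the $N$ residuals in coordinate $j$. Define
$$H_t=F(\theta_t)+\frac\eta N\sum_j\Psi_{t,j},\qquad\Psi_{t,j}=\sum_i|e_{t,j}^{(i)}|-\min_{z}\sum_i|e_{t,j}^{(i)}-z|.$$
Since $N$ is odd, $|z_{t,j}|\le\Psi_{t,j}\le N|z_{t,j}|$. Also put
$$L(t,t')=\sum_{\tau=t}^{t'-1}\Big(1+\sum_i\|\xi_\tau^{(i)}\|_1\Big).$$

**Step 1: $H$ decreases slowly.** We show that on every sample path, for $t'>t$,
$$H_{t'}\ge H_t/2-CL(t,t').\tag{14}$$

The minimum in $\Psi$ is invariant under a common shift of the residuals. It therefore changes by at most $\sum_i(1+|\xi_{ij}|)$ per round. Convexity gives $F(\theta_{t+1})-F(\theta_t)\ge-\eta\langle G_t,\bar q_t\rangle$. For each queue, $|y|\ge qp-1$ gives
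$$|y|-|e|-Gq\ge-(|x|-qx)-1-|\xi|.$$
It remains to bound the sum of $|x|-qx$ for one queue.

Call a round *lossy* if this quantity is positive. The loss is then at most $2|x|$, and (1) implies $|x|<|G|+1$. Recall that $G$ changes by at most $1$ per round. Let $\tau<\tau'$ be consecutive lossy rounds.

- If $|G|\le2$ at some time in $[\tau,\tau']$, then $|x_{\tau'}|\le3+\tau'-\tau$.
- Otherwise, by symmetry, suppose that $G>2$ throughout. Both lossy rounds then have $x<0$ and $p>-1$. Thus $e_{\tau+1}>-2$, and only noise can decrease the residual afterwards. Hence $|x_{\tau'}|\le2+L(\tau+1,\tau'+1)$.

In the first lossy round, $|x|\le\|G_t\|+L(t,t')$. Summing gives $H_{t'}\ge H_t-C\|G_t\|-CL(t,t')$. Since $\|G_t\|^2\le2\nu H_t$ and $L\ge1$, (14) follows.

**Step 2: Large $H$ produces many large errors.** Let $X$ be large, and let $W=\lfloor c_1X\rfloor$ for a small constant $c_1$. Put $C_2=2(1+Nd\,\mathbb EZ)$. Suppose that
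$$H_\tau\ge4X,\qquad L(\tau,\tau+W)\le C_2W.\tag{15}$$
By (14), $H\ge X$ throughout $[\tau,\tau+W]$.

Fix $C_3>2N\sqrt{2/\mu}/\eta$, take a small $\delta>0$, and put $n=\lceil C_3\delta\sqrt X\rceil$. Suppose that $F\le\delta^2X$ throughout a subinterval of length $n$. At its start, some median has $|z_j|\ge X/(2\eta d)$. Over the subinterval, this median changes by at most
$$n\sqrt{2\nu}\,\delta\sqrt X+C_2W\le X/(4\eta d),$$
provided $\delta$ and $c_1$ are small enough.

In every round of the subinterval, a majority of clients therefore send $\operatorname{sgn}z_j$ in coordinate $j$. This moves $\theta_j$ by at least $\eta n/N>2\sqrt{2/\mu}\,\delta\sqrt X$. But strong convexity gives $\|\theta\|\le\sqrt{2/\mu}\,\delta\sqrt X$ at both ends, a contradiction.

Every subinterval of length $n$ thus contains a time with $F>\delta^2X$. Smoothness implies that $\sqrt F$ changes by $O(1)$ per round. Hence, under (15),
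$$F(\theta_t)>\delta^2X/4\quad\text{for at least }cW\text{ times }t\in[\tau,\tau+W].\tag{16}$$

**Step 3: Reaching large $H$.** Fix any time $t$. By (8) with $b=0$, all residuals at time $t$ have absolute value at most $X$ with probability at least $1/2$.

Let $\Lambda$ be a large constant. Consider the following event for the first noise coordinate during the next $W$ rounds:

- Each of the clients $1,\dots,K$ has exactly one value above $\Lambda X$.
- For every client, the remaining values have absolute sum at most $X$.

This event is independent of the past. For small $c_1$ we have $W\,\mathbb EZ\le X/2$. Summing over the positions of the large values and using Markov's inequality shows that its probability is at least
$$2^{-N}\big(c'W(\Lambda X)^{1-\gamma}\big)^K\ge cX^{-K(\gamma-2)}.$$

Suppose that this event and the bound on the initial residuals both hold. Let $\tau$ be the last round containing one of the large values, and put $S=\sum_{t\le r<\tau}G_{r,1}$.

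Before round $\tau$, at least $K$ clients have had no large value. Their first residuals lie within $3X$ of $S$, so $|z_{\tau,1}-S|\le3X$. After round $\tau$, at least $K$ first residuals exceed $S+G_{\tau,1}+(\Lambda-3)X$. Therefore
$$z_{\tau+1,1}-z_{\tau,1}-G_{\tau,1}\ge(\Lambda-6)X.$$
We have $H\ge\eta|z_1|/N$ and $H\ge\|G\|^2/(2\nu)$. For large $\Lambda$, it follows that $\max\{H_\tau,H_{\tau+1}\}\ge4X$.

**Step 4: Averaging.** By Step 3, $H$ reaches $4X$ in $[t,t+W]$ with probability at least $cX^{-K(\gamma-2)}$, uniformly in $t$. At the first such time, the second condition in (15) holds with conditional probability at least $1/2$, by Markov's inequality. Thus (16) gives
$$\sum_{r=t}^{t+2W}\mathbb P\big(F(\theta_r)>\delta^2X/4\big)\ge cW\,X^{-K(\gamma-2)}.$$
Sum over disjoint windows, use $\|\nabla F\|^2\ge2\mu F$, and take $X=2u^2/(\mu\delta^2)$. Since $2K=N+1$, this proves (6). ∎
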